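# One Hop Is Worth Two Layers: A Radius–Depth Law for Localized Topological Features on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistence-enhanced graph network computes an extended persistence diagram on the $K$-hop vicinity of every node and then runs message passing. Existing guarantees for these features on regular graphs require vicinities with more than $\sqrt n$ nodes. We determine, up to an additive absolute constant, the depth at which such a network, with injective layers, distinguishes a random $r$-regular graph from every non-isomorphic graph. Let $3\le r\le n^c$ for a small absolute constant $c$, let $1\le K\le\frac12\log_{r-1}n-10$, and let $r+K\to\infty$. With high probability, the depth is
$$\log_{r-1}(n\log n)-2K+O(1).$$
The lower bound holds for arbitrary deterministic, isomorphism-invariant features of radius $K$. In this range, no such feature, learned or not, saves more than a constant number of layers over one precomputed diagram per node. For fixed $r$ and $K$, we also find the limiting probability of identification.

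**Keywords:** Extended Persistent Homology, Graph Neural Network, Expressive Power, Random Regular Graph, Graph Isomorphism

## 1 Introduction

Graph neural networks (GNNs) build node representations by exchanging messages along edges. Their ability to tell graphs apart is capped by the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). The cap is most severe on regular graphs: without attributes, all nodes of all $r$-regular graphs receive the same representation.

Localized topological features are one remedy. The Persistence Enhanced Graph Network (PEGN) of Zhao et al. (2020) and Yan et al. (2025) attaches to each node the extended persistence diagram (EPD) of its $K$-hop vicinity graph. It then applies $L$ message-passing layers. These two resources have very different prices. An extra layer costs one pass over the edges, whereas an extra hop multiplies the size of every vicinity graph by about $r-1$.

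Theory and practice are far apart here. Theorem 4 of Yan et al. (2025) separates most pairs of regular graphs by EPDs alone, at radius about $(\frac12+\epsilon)\log_{r-1}n$. Their experiments use $K\in\{1,2\}$ together with message passing. This leaves two questions. How local can the features be if the network is to be fully expressive? And can a richer or learned filter function do better?

We answer both on random regular graphs. Our criterion is *identification*: the output on $G$ must differ from the output on every graph not isomorphic to $G$.

**Expressiveness.** For degrees up to a small power of $n$ and radii up to $\frac12\log_{r-1}n-10$, with $r+K\to\infty$, identification sets in when
$$2K+L=\log_{r-1}(n\log n)+O(1).$$
A very small radius therefore suffices at logarithmic depth, and each additional hop replaces two layers.

**Learnability.** In the same range, consider any stack of deterministic, isomorphism-invariant local layers, including persistence layers with learned filter functions. It fails unless its largest layer radius plus its receptive field is at least $\log_{r-1}(n\log n)-O(1)$. For PEGN this sum is $K+(K+L)$. So one precomputed EPD with the hop distance as filter is optimal up to a constant number of layers.

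The paper makes three contributions.

- We prove the radius–depth law in the range above (Theorem 1). Its upper bound uses only one bit or one integer from each diagram (Theorem 2).
- Below the threshold, we construct one non-isomorphic graph that fools all local networks at every node (Theorem 3).
- For fixed degree and radius, we show that, with high probability, the graph is identified at some depth exactly when some vicinity graph contains a loop (Theorem 4).

**Outline.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and derives Theorems 1 and 4. Appendix A develops the probabilistic tools, and Appendices B and C prove Theorems 2 and 3.

## 2 Related Works

### 2.1 Expressiveness of local and topological features

Bollobás (1982) showed that distance sequences up to radius $(\frac12+\epsilon)\log_{r-1}n$ distinguish all nodes of a random regular graph. The same radius appears in the guarantees for distance encoding (Li et al., 2020), nested GNNs (Zhang and Li, 2021), $K$-hop GNNs (Feng et al., 2022) and localized EPDs (Yan et al., 2025). These results concern the large-radius end of our trade-off.

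Horn et al. (2022) and Ballester and Rieck (2023) compare persistent homology with the Weisfeiler–Leman hierarchy. Oudot and Solomon (2017) prove generic injectivity for diagrams of distance functions on metric graphs. Their genericity concerns edge lengths, so it does not cover unweighted graphs.

### 2.2 Identifying random regular graphs

Two results are closest to ours. For fixed $r$, Mossel and Sun (2015) show that the complete isomorphism types of the neighborhoods determine the graph from radius $\frac12\log_{r-1}(n\log n)+O(1)$ on, and that this is sharp. Their radius is what our formula gives at $L=0$, a point outside our range of $K$.

Isaev et al. (2026) show that, for all sufficiently large degrees up to $n/2$, colour refinement makes every nontrivial initial colouring injective within $2\operatorname{diam}(G)+3$ rounds. They expect this to extend to all $r\ge3$, and suspect that about $\operatorname{diam}(G)$ rounds suffice. We prove both statements for the colouring given by short cycles, with $r\le n^c$. We do not treat arbitrary colourings. The use of short cycles as seeds goes back to Kučera (1987).

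We borrow three techniques. The first is switchings that avoid short cycles (McKay et al., 2004). The second is collision counting in breadth-first search (Bollobás, 1982; Lubetzky and Sly, 2010). The third is rewiring inside identical neighborhoods, as in lower bounds for shotgun assembly (Mossel and Ross, 2019). Isaev et al. also combine switchings with anti-concentration.

## 3 Preliminaries

### 3.1 Localized Extended Persistence

Graphs are finite and simple unless stated otherwise. Let $B_k(U)$ be the set of nodes within distance $k$ of $U$. The *vicinity graph* $G_v^k$ is the subgraph induced on $B_k(v)$, rooted at $v$. We write $\beta_1$ for the first Betti number.

Let $D_v^K$ be the EPD (Cohen-Steiner et al., 2009) of $G_v^K$ with filter function $d(v,\cdot)$. Points on the diagonal are kept. We need two standard facts about its one-dimensional extended points, which we call *loop points*. There are $\beta_1(G_v^K)$ of them, and the number with death value at least $t$ is $\beta_1$ of the superlevel set at $t$. It makes no difference whether edges inside a level are shifted by $\pm\frac12$, as in Yan et al. (2025).

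A cycle is *short* if its length is at most $2K+1$. Let $S$ be the set of nodes on short cycles.

**Lemma 1.** *The diagram $D_v^K$ determines $\beta_1(G_v^K)$ and whether $v\in S$.*

*Proof.* The first claim is immediate. Exactly $\beta_1(G_v^K-v)$ loop points have positive death value. Hence some loop point dies at $0$ if and only if $v$ lies on a cycle of $G_v^K$.

Every short cycle through $v$ lies in $G_v^K$. Conversely, a cycle of $G_v^K$ through $v$ contains an edge between two different branches of a breadth-first tree at $v$. That edge closes a short cycle through $v$. ∎

### 3.2 Persistence-Enhanced and Local Networks

As usual in expressiveness results, we give PEGN injective layers and an injective readout. Its node representations are then equivalent to the colours
$$\chi_0(v)=D_v^K,\qquad \chi_{t+1}(v)=\big(\chi_t(v),\ \{\!\{\chi_t(w):w\sim v\}\!\}\big).$$
Its output at depth $L$ is the multiset of the colours $\chi_L(v)$. Let $L^*(G,K)$ be the least $L$ such that every graph with the same output as $G$ is isomorphic to $G$. Put $L^*(G,K)=\infty$ if there is no such $L$.

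Let $T_j(u)$ be the rooted tree of non-backtracking walks of length at most $j$ from $u$. The following lemma is standard (see Angluin, 1980).

**Lemma 2.** *(a) If $\chi_L$ is injective on $G$, then $L^*(G,K)\le L+1$.*

*(b) For any initial colouring, if $\chi_{t+j}(u)=\chi_{t+j}(v)$, then some isomorphism $T_j(u)\to T_j(v)$ preserves the colour $\chi_t$ of the endpoint of each walk.*

*Proof.* (a) The output at depth $L+1$ lists the nodes under distinct names, each with the names of its neighbors.

(b) Suppose $\chi_{s+1}(x)=\chi_{s+1}(x')$. Then there is a $\chi_s$-preserving bijection between their neighborhoods. It can be chosen to match any prescribed pair of neighbors of equal colour. Apply this level by level, always matching the predecessors. ∎

For the lower bound we allow much more. A *layer of radius $k$* relabels each node $v$ by an arbitrary function of the isomorphism type of $G_v^k$ with its current labels. A *$(K,R)$-local network* starts from constant labels and applies layers whose radii are each at most $K$ and sum to at most $R$. The functions may depend on $n$ and $r$. PEGN of depth $L$ is $(K,K+L)$-local.

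### 3.3 Random Regular Graphs

From now on, $G$ is a uniformly random $r$-regular graph on $n$ labelled nodes, with $rn$ even. Throughout,
$$3\le r\le n^{c},\qquad c=10^{-6},\qquad q=r-1,\qquad \tau=\log_q(n\log n).$$
Both $r$ and $K$ may depend on $n$. We write *whp* for "with probability tending to $1$", and assume that $n$ is large. We often use $|B_k(v)|\le3q^k$, $r\le q^2$ and $q^{100}\le n^{0.0001}$. No constant has been optimized.

**Lemma 3.** *Let $2K+1\le\log_q n$. The following hold whp.*

*(a) If $q^{2K+1}\le n^{0.01}$, the short cycles are pairwise node-disjoint and $|S|\le n^{0.02}$.*

*(b) If $q^{2K+1}\le n^{0.01}$ and $r+K\to\infty$, then $|S|\ge q^{2K-1}$.*

*(c) If $r+K\to\infty$, then $\sum_{\Gamma}|\Gamma|\,q^{-\lfloor|\Gamma|/2\rfloor}\le3q^{K+1}$, where $\Gamma$ runs over the short cycles.*

The proof is in Appendix A.4.

## 4 The Radius–Depth Law

### 4.1 Depth needed by persistence-enhanced networks

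**Theorem 1.** *Let $3\le r\le n^c$, $1\le K\le\frac12\log_q n-10$ and $r+K\to\infty$. Then whp*
$$\tau-2K-30\ <\ L^*(G,K)\ \le\ \tau-2K+106 .$$

The factor $2$ has a simple explanation. A vicinity of radius $K$ detects cycles of length up to $2K+1$, and roughly $q^{2K}$ nodes lie on such cycles. After $L$ layers, a node has heard from them along roughly $q^{2K+L}/n$ walks. The theorem says that the transition occurs when this number passes $\log n$.

Each half of Theorem 1 holds in a stronger form. We begin with the upper bound, which is proved in Appendix B.

**Theorem 2.** *Let $3\le r\le n^c$ and $1\le K\le\frac12\log_q n$.*

*(a) Suppose $q^{2K+1}\le n^{0.01}$. Whp, either $S=\emptyset$, or $\chi_L$ is injective for some $L\le\tau-\log_q|S|+104$. This holds even if $\chi_0(v)$ records only whether $v\in S$.*

*(b) Suppose $q^{2K+1}>n^{0.01}$. Whp, $\chi_L$ is injective for $L=\lceil\tau\rceil-2K+100$. This holds even if $\chi_0(v)$ records only $\beta_1(G_v^K)$.*

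Since $\operatorname{diam}(G)\ge\log_q(n/3)$, part (a) needs at most $(1+o(1))\operatorname{diam}(G)+O(1)$ rounds. This gives the comparison with Isaev et al. made in Section 2.2.

The proof has two obstacles. First, the features depend on the same edges that carry the messages. We handle this with switching estimates that survive conditioning on the exact set of short cycles. Second, message passing sees a tree of walks only up to its many automorphisms. We split the tree into blocks, and show that the fresh randomness in each block outweighs its share of the automorphisms.

### 4.2 Learned filter functions and other local features

The lower bound is proved in Appendix C.

**Theorem 3.** *Let $3\le r\le n^c$, $1\le K\le\frac12\log_q n-10$ and $r+K\to\infty$. Suppose that $K+R\le\tau-30$. Whp there is an $r$-regular graph $G'\not\cong G$ on the same nodes such that every $(K,R)$-local network gives each node the same label in $G$ and in $G'$.*

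The graph $G'$ does not depend on the network. The theorem therefore also covers networks trained on $G$ itself.

Heat kernel signatures of the vicinity graph, substructure counts in it, and any GNN run inside it are layers of radius $K$. Ollivier–Ricci distances taken inside the vicinity graph give a layer of radius at most $K+2$. A filter learned by message passing and followed by localized persistence is a composition of local layers. Node identifiers, random features and global spectral encodings are not covered.

*Proof of Theorem 1.* The lower bound is Theorem 3 with $R=K+L$. For the upper bound, Lemma 1 shows that the diagrams refine both initial colourings in Theorem 2. By that theorem and Lemma 3(b), whp $\chi_L$ is injective for some $L\le\tau-2K+105$. Now apply Lemma 2(a). ∎

### 4.3 Fixed degree and radius

**Theorem 4.** *Fix $r\ge3$ and $K\ge1$, and let $f(n)\to\infty$. Whp, either $S=\emptyset$ and $L^*(G,K)=\infty$, or $S\ne\emptyset$ and $\tau-f(n)\le L^*(G,K)\le\tau+105$. In particular,*
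$$\Pr\big[L^*(G,K)<\infty\big]\ \longrightarrow\ 1-\exp\Big(-\sum_{\ell=3}^{2K+1}\frac{q^\ell}{2\ell}\Big).$$

*Proof.* The upper bound follows from Theorem 2(a) and Lemma 2(a).

Next apply Theorem 3 with a radius $K'\to\infty$ that grows slowly enough, and with $R=\lfloor\tau\rfloor-K'-30$. This gives the lower bound. It also gives a regular graph $G'\not\cong G$ with the same diagrams $D_v^K$ as $G$. If $S=\emptyset$, these diagrams are all equal, so $G$ and $G'$ have the same output at every depth.

Finally, the numbers of cycles of lengths $\ell=3,\dots,2K+1$ converge to independent Poisson variables with means $q^\ell/(2\ell)$ (Bollobás, 1980; Wormald, 1981). ∎

For cubic graphs and $K=2$, the limit exceeds $0.998$.

## 5 Conclusion

On random regular graphs, in the range of Theorem 1, one hop of topological radius is worth two layers of message passing. No local feature of the same radius improves on the distance-based EPD by more than a constant number of layers. For identification in this model, end-to-end learning of the filter thus has little to gain over precomputation.

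The results are asymptotic and concern expressive power, not training or generalization. They do not decide whether the node diagrams alone, with no message passing, identify a random regular graph at some larger radius.

## Appendix A. Probabilistic Tools

### A.1 Pairings with prescribed short cycles

Give each node $r$ half-edges. A perfect matching $M$ of the half-edges, called a *pairing*, defines a multigraph. Self-loops and double edges count as cycles of lengths $1$ and $2$. The distance between two half-edges is the distance between their nodes.

Let $P$ be a partial pairing and let $g\ge2$. Let $\Omega_g(P)$ be the set of pairings $M\supseteq P$ in which every cycle of length at most $g$ is contained in $P$. Half-edges not covered by $P$ are *free*, and $N$ denotes their number. Three facts follow from the definition.

1. A uniform element of $\Omega_2(\emptyset)$ yields the random graph $G$.
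2. Conditioned on the set $P_0$ of its pairs that lie on cycles of length at most $g$, this pairing is uniform on $\Omega_g(P_0)$.
3. If $M$ is uniform on $\Omega_g(P)$ and we adaptively reveal partners of half-edges, obtaining $P'\supseteq P$, then $M$ is conditionally uniform on $\Omega_g(P')$.

In Lemmas 4–6, $M$ is uniform on a nonempty $\Omega_g(P)$. Put $\Delta=q^{g+6}$. At most $3rq^{g+2}\le\Delta$ half-edges lie within distance $g+2$ of a given one.

**Lemma 4.** *If $N>\Delta$, then for distinct free half-edges $e,e'$,*
$$\frac{\Pr[d(e,e')>g+2]}{N}\ \le\ \Pr\big[\{e,e'\}\in M\big]\ \le\ \frac1{N-\Delta}.$$

*Proof.* Let $\{a,b\},\{a',b'\}\in M\setminus P$ with $d(a,a')>g+2$. *Switch* them to $\{a,a'\},\{b,b'\}$. We claim that the result lies in $\Omega_g(P)$.

Otherwise some cycle of length at most $g$ uses a new pair. Deleting the new pairs from it leaves one or two paths of $M$. Neither can join $\{a,b\}$ to $\{a',b'\}$, since these pairs are at distance greater than $g$. So one of the paths joins $a$ to $b$. It forms with $\{a,b\}$ a cycle of $M$ of length at most $g$ that is not contained in $P$. This is a contradiction.

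For the upper bound, take $M\ni\{e,e'\}$ and switch with $(a,b)=(e,e')$. There are at least $N-\Delta$ choices of $a'$, and the result determines both $M$ and $a'$.

For the lower bound, take $M$ with $d(e,e')>g+2$ and switch with $(a,a')=(e,e')$. The result contains $\{e,e'\}$. Together with $b$, for which there are at most $N$ choices, it determines $M$. ∎

In particular, if $\Delta=o(n)$ and the revealed pairs touch $o(n)$ nodes, then any specified new pair has conditional probability at most $2/(rn)$.

### A.2 Anti-concentration

**Lemma 5.** *Let $\mathcal H$ be a nonempty set of pairs of free half-edges, with no half-edge in more than $N/2$ of them. Let $A$ be a set of free half-edges that meets every pair of $\mathcal H$. Suppose that, for some $0<\delta\le1$,*
$$|A|+\Delta\le\delta N/4\qquad\text{and}\qquad |A|\,\Delta\le\delta|\mathcal H|.$$
*Put $\lambda=|\mathcal H|/N$ and $Z=|M\cap\mathcal H|$. Then $\max_z\Pr[Z=z]\le\lambda^{-1/2}+3\delta\lambda$.*

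*Proof.* List $A$ as $e_1,e_2,\dots$ and reveal the partners in this order. Let $\mathcal H_i$ consist of the pairs of $\mathcal H$ that contain $e_i$ and no earlier $e_j$. Let $I_i$ indicate that $M$ meets $\mathcal H_i$, so that $Z=\sum_i I_i$.

Let $p_i$ be the conditional mean of $I_i$ given the earlier partners, and put $\bar p_i=|\mathcal H_i|/N$. Then $\sum_i\bar p_i=\lambda$. By Lemma 4,
$$p_i\le\frac{|\mathcal H_i|}{N-2|A|-\Delta}\le(1+\delta)\bar p_i .$$
In any pairing, at most $|A|\Delta$ pairs of $\mathcal H$ have their two members within distance $g+2$. The lower bound of Lemma 4 therefore gives $\sum_i\mathbb Ep_i=\mathbb EZ\ge(1-\delta)\lambda$. Using $|x|=2x_+-x$, we obtain
$$\sum_i\mathbb E|p_i-\bar p_i|\le3\delta\lambda .$$

As in Serfling (1975), realize $I_i=\mathbf 1[\xi_i\le p_i]$ with independent uniform variables $\xi_i$, and put $\bar Z=\sum_i\mathbf 1[\xi_i\le\bar p_i]$. Then $\Pr[Z\ne\bar Z]\le3\delta\lambda$.

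The variable $\bar Z$ is a sum of independent Bernoulli variables with variance $s^2\ge\lambda/2$. On $[-\pi,\pi]$, its characteristic function has modulus at most $\exp(-2s^2t^2/\pi^2)$. By Fourier inversion, each of its values has probability at most $\sqrt{\pi/8}/s\le\lambda^{-1/2}$. ∎

### A.3 Breadth-first search

Let $U$ be a nonempty node set containing both ends of every pair of $P$. For $j=0,\dots,b$, reveal one at a time the partners of the free half-edges at distance $j$ from $U$. A revealed pair is a *collision* if the partner lies in $U$ or at a node already reached. Let $\kappa_j$ be the number of collisions at level $j$.

The free half-edges at $U$ are the *candidates* of level $0$. A candidate of level $j$ is *clean* if it leads to a node $y\notin B_j(U)$ that has no other edge to $B_j(U)$. In that case the other $q$ half-edges at $y$ are candidates of level $j+1$, and they *descend* from it. By induction:

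> (★) If a node carries a candidate of level $j$, then exactly one walk of length at most $j$ leads from $U$ to it, and this walk has length $j$.

We call this walk the *path* of the candidate. A set $Q$ of level-$0$ candidates is *separated* if no two of its members are paired with each other or lead to the same node outside $U$.

**Lemma 6.** *Suppose $\Delta\le n^{0.1}$, $|U|\le2n^{0.02}$ and $|U|^2q^b\le n^{0.997}$. Then, uniformly in $P$ and $U$:*

*(a) $\kappa_0=0$ whp;*

*(b) with probability $1-o(n^{-2})$, every separated set $Q$ with $|Q|\ge3$ has at least $|Q|q^b/4$ clean descendants at level $b$.*

*Proof.* At most $3r|U|q^j$ pairs are revealed up to and including level $j$. By Lemma 4, each is a collision with conditional probability at most $6|U|q^{j+1}/n$.

Call level $j$ *early* if $q^j\le n^{0.05}$. The early levels involve at most $n^{0.071}$ pairs, each a collision with conditional probability at most $n^{-0.929}$. So they contain a collision with probability at most $n^{-0.85}$, which proves (a). They contain three or more with probability at most $n^{-2.5}$.

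At a later level $j\le b$, the variable $\kappa_j$ is dominated by a binomial variable of mean $\mu\le n^{-0.0029}q^j$. Apply the tail bound $(e\mu/t)^t$ with $t=n^{-0.002}q^j\ge n^{0.048}$. With probability $1-o(n^{-2})$, we get $\kappa_j\le n^{-0.002}q^j$ at all later levels.

Let $a_j$ count the clean level-$j$ descendants of $Q$. A candidate of level $j$ can fail to be clean in two ways. It may be paired within level $j$, and then its pair is a collision. Or it may lead to a node that receives $k\ge2$ edges from level $j$, and then $k-1$ of these edges are collisions. Hence $a_j\ge qa_{j-1}-2\kappa_j$ for $j\ge1$. Since $Q$ is separated, $a_0\ge|Q|-\kappa_0$. As $2q^{-j}\le1$ for $j\ge1$,
$$\frac{a_b}{q^b}\ \ge\ |Q|-\kappa_0-\sum_{j=1}^b2\kappa_jq^{-j}\ \ge\ |Q|-2-2b\,n^{-0.002}\ \ge\ \frac{|Q|}4 .\qquad∎$$

### A.4 Proof of Lemma 3

We use the subgraph estimate of McKay (1981; see also McKay et al., 2004). For $r\le n^c$, uniformly over graphs $J$ on the node set with $O(\log n)$ edges,
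$$\Pr[J\subseteq G]=(1+o(1))\,(rn)^{-|E(J)|}\prod_x r(r-1)\cdots(r-\deg_Jx+1).$$
Let $X_\ell$ count the $\ell$-cycles, for $3\le\ell\le\log_qn$, and put $\mu_\ell=q^\ell/(2\ell)$. The estimate gives $\mathbb EX_\ell=(1+o(1))\mu_\ell$. It also shows that the expected number of ordered pairs of disjoint $\ell$-cycles is $(1+o(1))\mu_\ell^2$.

To count intersecting cycles, condition on the pairs forming a cycle $\Gamma$ of length at most $\ell$. Any other cycle meeting $\Gamma$ uses one of the at most $r|\Gamma|$ free half-edges $e$ at $\Gamma$. A $k$-cycle that starts at the node of $e$ and returns through $e$ is described by $k$ choices, each among $q$ outgoing half-edges. For a given description, reveal the walk. Its last half-edge is paired with $e$ with probability at most $2/(rn)$.

So in expectation at most $4|\Gamma|q^\ell/n$ other cycles of length at most $\ell$ meet $\Gamma$. Summing over $\Gamma$, the expected number of intersecting pairs of such cycles is $O(q^{2\ell}/n)$. Consequently, uniformly in $\ell$,
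$$\operatorname{Var}X_\ell\le(1+o(1))\mu_\ell+o(\mu_\ell^2).$$

Part (a) now follows from Markov's inequality, as $\mathbb E|S|=O(q^{2K+1})$.

If $r+K\to\infty$, then $\mu_{2K+1}\to\infty$. Chebyshev's inequality and (a) give $|S|\ge(2K+1)X_{2K+1}\ge q^{2K+1}/4$ whp. This proves (b).

The sum in (c) equals $\sum_{\ell\le2K+1}\ell X_\ell q^{-\lfloor\ell/2\rfloor}$. Its mean is at most $2q^{K+1}$. Adding the standard deviations of its terms bounds its standard deviation by $O(K^{3/2}q^{1/2})+o(q^{K+1})=o(q^{K+1})$. Chebyshev's inequality gives (c). ∎

## Appendix B. Proof of Theorem 2

Both parts use the same scheme for separating two fixed nodes.

### B.1 Separating two nodes

Let $P,g,U,b$ satisfy the hypotheses of Lemma 6, where $P$ has no self-loops or double edges. Let $u\ne v$ be nodes of $U$ whose half-edges are all free. Put
$$h=\lceil\log_q\log n\rceil+3,\qquad \nu=rq^{h-1},\qquad m=q^{b-h+1},$$
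and assume $b\ge h$. Then
$$\nu\ge8\log n,\qquad \nu m=rq^b,\qquad \frac{q^{b-3}}{\log n}\le m\le\frac{q^{b-2}}{\log n}. \tag{1}$$

A *block* is one of the $\nu$ non-backtracking walks $\omega$ of length $h$ from $u$. Its *probes* are the level-$b$ candidates whose path begins with $\omega$. Each block has at most $m$ probes. By (★), different blocks have disjoint sets of probes, and no probe lies in $B_b(U\setminus\{u\})$.

We reveal pairs in two stages.

- **First stage.** Reveal the partners of all half-edges at $B_{b-1}(U)$. This determines the probes. Then reveal the partners of all half-edges at $B_b(\{u,v\})$ that are not probes.
- **Second stage.** Go through the blocks in a fixed order. At the *step* of $\omega$, let $A_\omega$ be the set of its probes that are still free, and reveal their partners.

Throughout, the number $N$ of free half-edges satisfies $rn/2\le N\le rn$.

We only ask for partners of half-edges at $B_b(U)$, and the partner of a clean probe lies outside $B_b(U)$. Hence $A_\omega$ contains every clean probe of $\omega$. The $r$ half-edges at $u$ form a separated set, because the graph is simple. On the event of Lemma 6(b) there are thus at least $\nu m/4$ clean probes, and so
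$$|A_\omega|\ge m/8\quad\text{for at least }\nu/8\text{ blocks }\omega. \tag{2}$$

In each part we will attach a number $Y_\omega$ to every non-backtracking walk $\omega$ of length $h$ from $u$ or $v$. These numbers will have two properties.

- **(P1)** If $\chi_L(u)=\chi_L(v)$, then some isomorphism $\sigma:T_h(u)\to T_h(v)$ satisfies $Y_\omega=Y_{\sigma(\omega)}$ for all blocks $\omega$.
- **(P2)** The numbers attached to walks from $v$ are known after the first stage. For a block $\omega$, we have $Y_\omega=y_\omega+|M\cap\mathcal H_\omega|$. Here $y_\omega$ and $\mathcal H_\omega$ are known when the step of $\omega$ begins, and $\mathcal H_\omega$ is a set of pairs of free half-edges, each meeting $A_\omega$.

Call a step *rich* if, at its start, $A_\omega$ and $\mathcal H_\omega$ satisfy the hypotheses of Lemma 5 with $\delta=n^{-0.001}$ and $q^{82}\le\lambda\le q^{103}$.

**Lemma 7.** *Under (P1) and (P2), the probability that $\chi_L(u)=\chi_L(v)$ and at least $\nu/8$ steps are rich is at most $n^{-5}$.*

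*Proof.* Condition on the first stage and fix $\sigma$. By Lemma 5, at a rich step the equality $Y_\omega=Y_{\sigma(\omega)}$ has conditional probability at most
$$q^{-41}+3n^{-0.001}q^{103}\le q^{-40}.$$
So the product of the factors $\mathbf 1[Y_\omega=Y_{\sigma(\omega)}]\,q^{40\cdot\mathbf 1[\omega\text{ rich}]}$ over the completed steps is a supermartingale. Hence the probability that all the equalities hold and at least $\nu/8$ steps are rich is at most $q^{-5\nu}$.

The tree $T_h(u)$ has at most $2\nu$ non-root nodes. There are therefore at most $r^{2\nu}\le q^{4\nu}$ choices of $\sigma$. The total is at most $q^{-\nu}\le2^{-8\log n}\le n^{-5}$. ∎

### B.2 Small radius: part (a)

Take $g=2K+1$, and condition on the set $P$ of pairs on short cycles. By Lemma 3(a), we may assume that these cycles are disjoint and that $3\le|S|\le n^{0.02}$. Note that $\Delta\le n^{0.011}$.

Let $b$ be the least integer with $|S|q^{2b}\ge q^{100}n\log n$. Then
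$$|S|q^{2b}\le q^{102}n\log n,\qquad n^{0.49}\le q^b\le n^{0.501}.$$
Let $Q$ be the set of the $(r-2)|S|$ free half-edges at $S$. Let $\mathcal E$ be the event that they lead to distinct nodes outside $S$. By Lemma 6(a) with $U=S$, the event $\mathcal E$ holds whp.

Fix distinct nodes $u,v\notin S$. Run the scheme with $U=S\cup\{u,v\}$ and $L=2b+1$.

**The statistic.** Put $W=B_b(S)$. Let $Y_\omega$ count the non-backtracking walks of length $b+1$ that begin with $\omega$ and end in $W$. The colour $\chi_b$ determines membership in $W$, so Lemma 2(b) gives (P1).

After the first stage we know $W$ and all walks of length $b+1$ from $v$. A walk of length $b+1$ from $u$ is also known, unless its last step leaves through a probe. In that case, by (★), its first $b$ steps are the path of that probe.

Thus (P2) holds with $\mathcal H_\omega$ the set of all pairs between $A_\omega$ and $F_\omega$, where $F_\omega$ is the set of half-edges at $W$ that are free when the step begins. These two sets are disjoint, since no probe lies in $W$.

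**Rich steps.** Assume $\mathcal E$ and the event of Lemma 6(b). Then $Q$ is separated, so it has at least $|S|q^b/4$ clean descendants at level $b$. These lie in $W$. By (★) they lie outside $B_{b-1}(U)\cup B_b(\{u,v\})$, and their partners lie outside $B_b(U)$. They therefore stay free throughout, and
$$|S|q^b/4\le|F_\omega|\le3r|S|q^b .$$
If $|A_\omega|\ge m/8$, then (1) gives
$$q^{90}\le\frac{|S|q^{2b-3}}{32\,rn\log n}\le\lambda\le\frac{6|S|q^{2b-2}}{n\log n}\le q^{103}.$$
The other hypotheses of Lemma 5 follow from $|A_\omega|\le n^{0.501}$, $n^{0.48}\le|F_\omega|\le n^{0.53}$ and $\Delta\le n^{0.011}$. By (2), at least $\nu/8$ steps are rich.

**Conclusion.** Lemmas 6(b) and 7 show that $\mathcal E$ and $\chi_{2b+1}(u)=\chi_{2b+1}(v)$ occur together with probability $o(n^{-2})$. So whp the nodes outside $S$ have distinct colours $\chi_{2b+1}$. They also differ from the nodes of $S$, already under $\chi_0$.

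On $\mathcal E$, each node of $S$ has a neighbor outside $S$ that is adjacent to no other node of $S$. Hence $\chi_{2b+2}$ is injective. Finally, $2b+2\le\tau-\log_q|S|+104$. ∎

### B.3 Large radius: part (b)

Take $g=2$, $P=\emptyset$, $U=\{u,v\}$, $L=\lceil\tau\rceil-2K+100$ and $b=L+K$. Since $2K\le\log_qn$, we have $L\ge h$. Since $q^K>n^{0.005}q^{-1/2}$, we have $q^b\le n^{0.996}$. So Lemma 6 applies.

**The statistic.** Let
$$Y_\omega=\sum_\gamma\beta_1\big(G^K_{\mathrm{end}(\gamma)}\big),$$
where $\gamma$ runs over the non-backtracking walks of length $L$ that begin with $\omega$. Lemma 2(b) gives (P1).

The numbers attached to $v$ depend only on $G_v^b$, which is known after the first stage. Now let $\gamma$ start at $u$ and end at $x$. The first stage determines the node set $B_K(x)\subseteq B_b(u)$. It also determines all edges inside this set, except those joining two probes. Each further edge raises $\beta_1(G_x^K)$ by one.

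By (★), a probe lies in $B_K(x)$ if and only if its path begins with $\gamma$. Thus (P2) holds with $\mathcal H_\omega$ the set of pairs of members of $A_\omega$ whose paths share their first $L$ steps.

**Rich steps.** The first $L$ steps split $A_\omega$ into at most $q^{L-h}=m/q^{K+1}$ classes, each of size at most $q^{K+1}$. If $|A_\omega|\ge m/8$, convexity gives
$$|A_\omega|\,q^K/20\le|\mathcal H_\omega|\le|A_\omega|\,q^{K+1}.$$
Since $b+K=\lceil\tau\rceil+100$, it follows from (1) that
$$q^{87}\le\frac{q^{b+K-3}}{160\,rn\log n}\le\lambda\le\frac{q^{b+K-1}}{n\log n}\le q^{100}.$$
The other hypotheses of Lemma 5 follow from $|A_\omega|\le n^{0.996}$, $\Delta=q^8$ and $q^K\ge n^{0.004}$.

By (2), on the event of Lemma 6(b) at least $\nu/8$ steps are rich. Lemmas 6(b) and 7 give $\Pr[\chi_L(u)=\chi_L(v)]=o(n^{-2})$. A union bound over $u,v$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

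Increasing $K$ or $R$ enlarges the class of networks. We may therefore replace $K$ by $\max(K,10)$ and assume
$$K\ge10,\qquad 2K\le\log_qn-20,\qquad R=\lfloor\tau\rfloor-K-20\ge K.$$

For a node $z$, define
$$\rho(z)=\min_{\Gamma\text{ short}}\big(d(z,\Gamma)+\lfloor|\Gamma|/2\rfloor\big),$$
with $\min\emptyset=\infty$. This function changes by at most one along an edge.

If $k\le K$ and $\rho(z)>k$, then $G_z^k$ is a tree. Indeed, an edge of $G_z^k$ outside a breadth-first tree closes a cycle. If the highest node of this cycle has depth $t$, the cycle has length at most $2(k-t)+1$, which forces $\rho(z)\le k$.

Call an edge *blank* if both of its ends have $\rho>R$. We will find blank edges $xy$ and $x'y'$ at distance greater than $2K+1$, and put
$$G'=G-xy-x'y'+xx'+yy'.$$
This graph is simple and $r$-regular. Write $X=\{x,y,x',y'\}$.

### C.1 Two distant blank edges exist whp

Take $g=2K+1$, and condition on the pairs on short cycles. We may assume the bound of Lemma 3(c). Put
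$$a=\max\big(0,\lfloor\log_q\log n\rfloor-5\big),\qquad W=\{z:\rho(z)\le R-a\}.$$
Then $q^{-6}\log n\le q^a\le\max(1,\frac1{32}\log n)$. By Lemma 3(c),
$$|W|\le3q^{R-a}\cdot3q^{K+1}\le9q^{-13}n\le\frac n{100},\qquad |S|\le3q^{2K+1}\le\frac n{100}.$$
Also $\Delta=q^{2K+7}\le n/100$.

Determine $W$ by searching outward from the short cycles. All pairs revealed so far lie inside $W\cup S$. Call a node *used* if it belongs to $W\cup S$ or meets a revealed pair.

A *trial* picks an unused node and reveals one edge at it. It then reveals the $a$-neighborhood of that edge, one pair at a time. It stops and fails as soon as a partner lies at a used node. A trial reveals at most $4q^a$ pairs.

If the trial succeeds, the edge has distance greater than $a$ from $W\cup S$. It is then blank, because every node with $\rho\le R$ is within distance $a$ of $W\cup S$.

Suppose at most $n/10$ nodes are used. By Lemma 4, a partner then lies at a used node with conditional probability at most $0.1rn/(0.9rn-\Delta)\le\frac12$. So each trial succeeds with conditional probability at least $2^{-4q^a}\ge n^{-1/4}$. Whp one of $\lceil\sqrt n\rceil$ trials gives a blank edge $xy$.

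Next reveal $B_{2K+1}(\{x,y\})$. Its at most $6q^{2K+1}\le n/100$ nodes become used. Another $\lceil\sqrt n\rceil$ trials whp give a blank edge $x'y'$ outside this set. Altogether at most $3n/100+O(\sqrt n\log n)<n/10$ nodes are used, as required.

### C.2 No local network notices the switch

Let $G^\circ=G-xy-x'y'$. The nodes of $X$ are pairwise at distance greater than $2K$ in $G^\circ$. For the pairs $x,y$ and $x',y'$, this holds because a blank edge lies on no short cycle.

Consider a $(K,R)$-local network with radii $k_1,k_2,\dots$, and put $R_i=k_1+\dots+k_i$. Let $t_i$ be the label that its first $i$ layers give to the nodes of the infinite $r$-regular tree. By induction on $i$,
$$\rho(z)>R_i\ \Longrightarrow\ z\text{ has label }t_i\text{ in }G\text{ after }i\text{ layers}. \tag{3}$$
Indeed, $G_z^{k_i}$ is then a tree, and all of its nodes have $\rho>R_{i-1}$.

Suppose that the labels in $G$ and $G'$ agree after $i-1$ layers. Fix a node $z$ and put $k=k_i$. At most one node of $X$ is within $G^\circ$-distance $k$ of $z$. If none is within $G^\circ$-distance $k-1$, then the $k$-hop vicinity graphs of $z$ in $G$ and $G'$ coincide.

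Otherwise, by symmetry, let $x$ be at $G^\circ$-distance $j<k$ from $z$. Then $G_z^k$ consists of two parts joined by the edge $xy$. The first is the $G^\circ$-ball of radius $k$ about $z$. The second is the $G^\circ$-ball of radius $k-j-1$ about $y$. The parts are disjoint and no other edge joins them, since otherwise $G^\circ$ would contain a path of length at most $2k$ from $x$ to $y$.

The second part is a complete $q$-ary tree of depth $k-j-1$, because $G_y^K$ is a tree. Its nodes have $\rho>R-k\ge R_{i-1}$, so by (3) they all carry the label $t_{i-1}$.

The same description holds in $G'$, with $x'$ in place of $y$. So the two labelled vicinity graphs are isomorphic, and $z$ receives the same label at layer $i$. By induction, all final labels agree.

### C.3 The switch changes the isomorphism type whp

We use two properties that $G$ has whp.

**Distinct vicinities.** Apply Theorem 2(b) with radius $K_0=\lfloor0.4\log_qn\rfloor$, and let $L_0$ be the depth it provides. The colour $\chi_{L_0}(z)$ depends only on the rooted graph $G_z^{b_0}$, where $b_0=K_0+L_0$ and $q^{b_0}\le n^{0.61}$. Hence these rooted graphs are pairwise non-isomorphic.

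**Sparsity.** Every set of $s\le n^{0.8}$ nodes spans at most $1.01s$ edges. To see this, put $k=\lfloor1.01s\rfloor+1$. By Lemma 4, any $k$ specified edges are present with probability at most $(2r/n)^k$. So the expected number of violating sets of size $s$ is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{esr}n\Big)^{k}\le\big(e^{2.01}r^{1.01}(s/n)^{0.01}\big)^s\le n^{-0.001s}.$$
The sum over $s\ge1$ is $o(1)$.

Assume both properties, and suppose that $\pi:G'\to G$ is an isomorphism. A node outside $B_{b_0}(X)$ has the same $b_0$-hop vicinity in both graphs, so $\pi$ fixes it. Thus the set $V_\pi$ of moved nodes has size at most $12n^{0.61}$. It is nonempty, because $G'\ne G$.

Let $G^+=G+xx'+yy'$, and let $J$ be the subgraph formed by the edges of $G^+$ that meet $V_\pi$. Every fixed node $w$ of $J$ has at least two neighbors in $V_\pi$. Indeed, if $wz\in E(G')$ with $z\in V_\pi$, then $w\pi(z)\in E(G)$. If instead $wz\in E(G)$, then $w\pi^{-1}(z)\in E(G')$.

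Let $J$ have $s$ nodes, $e_1$ edges inside $V_\pi$ and $e_2$ other edges. Nodes of $V_\pi$ have degree at least three in $J$, so
$$s\le\frac{2e_1+e_2}3+\frac{e_2}2\le\frac56\,|E(J)|.$$
Also $s\le(r+2)|V_\pi|\le n^{0.8}$. Sparsity gives $1.2s-2\le1.01s$, and hence $s\le10$.

Some component $J_0$ of $J$ has more edges than nodes. By sparsity it is not a subgraph of $G$, so it contains $xx'$ or $yy'$. All its nodes therefore lie in $B_9(X)$.

Since $K\ge10$, the graph $G$ induces on $B_9(X)$ two disjoint trees with no edge between them. So $G^+$ induces on this set a graph with exactly one cycle. Such a graph has no subgraph with more edges than nodes. This contradicts the choice of $J_0$, and so $G'\not\cong G$. ∎
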